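# Counting Rounds in Batch Online Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An online active learner can be run in batches by freezing its state until it has requested $B$ labels. Amin, Cortes, DeSalvo and Rostamizadeh (2020) bounded the label complexity of this conversion for every learner with a time-decreasing labeling rate. We give a short, self-contained proof of their main theorem, using the pigeonhole principle and one Chernoff estimate over fixed sets of timesteps. The proof keeps the leading term unchanged and improves the remainder from $3B\log(1/\delta)+2B$ to $\min\{8,3B/2\}\log(1/\delta)$. We also derive their explicit bounds for the two standard labeling rates by a direct count.

## 1 Introduction

Labels are usually bought in batches, whereas most online active learning algorithms expect an immediate answer to each query. A natural remedy is to let the learner queue $B$ requests and update only when the queue is full. In the meantime it acts on outdated information, so it may request labels that it would otherwise have skipped.

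Amin et al. [2020] showed that this cost is mild. Their main result (their Theorem 1) compares the learner with a deterministic schedule computed from its labeling rate. If the schedule reaches the horizon $T$ in $R^*$ steps and $B\ge 2\log T$, then with probability at least $1-2\delta$ the number of rounds $r(T)$ satisfies

$$
B\,r(T)\le BR^*+3B\log(1/\delta)+2B. \tag{1}
$$

The difficulty is that the length of each round is random and depends on the earlier rounds. Their proof couples these lengths to a negative binomial process, and then compares that process with the schedule through a rearrangement lemma. It controls the exceptional rounds with a negative binomial tail bound followed by Bernstein's inequality.

Our proof never studies the distribution of a round's length. We use the schedule to cut time into $R^*$ fixed blocks. Of the rounds that start in a given block, at most one leaves it. Every other round must make $B$ requests inside the block, where the labeling rate allows only $B/4$ in expectation. A Chernoff estimate and a union bound show that such rounds are rare. The coupling, the auxiliary process, the rearrangement lemma and the second concentration inequality are no longer needed.

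Section 2 describes the framework. Section 3 proves a strengthening of (1), and Section 4 gives explicit label complexity bounds. The appendix contains a deterministic calculation that is used only for those explicit bounds.

**Related Work:** The closest work is Amin et al. [2020], whose proof of (1) is the only one we know. The framework, the rate condition and the schedule with parameter $B/4$ are theirs. So is the idea of separating the rounds that keep pace with the schedule from a few exceptional ones. The exponent $\log 4-3/4$ below also appears in their analysis, through a bound of Janson [2018]. What we add is the definition of the exceptional rounds through fixed blocks, which lets us count them directly on the learner's own trajectory.

Paying for one batch or one delay per stage is a familiar accounting device. Gentile et al. [2024] use it to impose a constant batch size on a pool-based active learner, and Yang et al. [2023] use it for decision making with delayed feedback. In those works the stages belong to the algorithm, while our blocks occur only in the analysis. Additive costs of delay were obtained earlier by Joulani et al. [2013] for stochastic online learning, and by Agarwal et al. [2013] for importance weighted active learning with delays bounded in timesteps.

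Our probabilistic tool is the exponential moment method of Chernoff [1952], applied to adapted indicators as in Freedman [1973]. We include the calculation, so no outside result is needed.

## 2 Batch Active Learning Framework

Fix positive integers $B$ and $T$, and write $[T]=\{1,\dots,T\}$. Logarithms are natural unless a base is shown.

At each time $t\in[T]$, the batch learner $A_B$ sees an example and decides whether to request its label. Let $Q_t\in\{0,1\}$ indicate a request, let $\mathcal F_t$ be the history through time $t$, and set

$$
\pi_t=\mathbb P(Q_t=1\mid\mathcal F_{t-1}).
$$

A *round* ends when $B$ requests have accumulated or time $T$ is reached. Only then does the learner receive the labels and update its state. We write $r(t)$ for the round containing time $t$, and

$$
0=\tau_0<\tau_1<\dots<\tau_{r(T)}=T
$$

for the round boundaries. Round $r$ consists of the times $\tau_{r-1}+1,\dots,\tau_r$, and we say that it *starts* at $\tau_{r-1}$ and *ends* at $\tau_r$. The last round contains at most $B$ requests and every other round contains exactly $B$. Hence $\sum_{t=1}^TQ_t\le B\,r(T)$.

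## 3 Label Complexity

### 3.1 Time-Decreasing Labeling Rate

The only assumption on the learner is that its request probability is controlled by the time of its latest update.

**Definition 1 (Time-Decreasing Labeling Rate)** *Fix $\delta\in(0,1)$ and a nonincreasing function $p^+\colon[0,\infty)\to(0,1]$, which may depend on $\delta$, $B$ and $T$. The learner $A_B$ has time-decreasing labeling rate $p^+$ if the event*

$$
\mathcal E=\big\{\pi_t\le p^+(\tau_{r(t)-1})\text{ for all }t\in[T]\big\}
$$

*has probability at least $1-\delta$.*

This is the condition of Amin et al. [2020]. It is simultaneous in $t$, as in the proof of their Lemma 1. Their rate is nonnegative and strictly decreasing on the integers, hence positive, and they also evaluate it at real arguments. Definition 1 covers every nonincreasing extension of such a rate.

### 3.2 Theoretical Analysis

Define a deterministic schedule by $s_0=0$, $q_1=1$ and, for $k\ge1$,

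$$
w_k=\frac{B}{4q_k},\qquad s_k=s_{k-1}+w_k,\qquad q_{k+1}=p^+(s_k). \tag{2}
$$

This is the sequence in equation (1) of Amin et al. with $\hat B=B/4$, where $s_k$ is written $w_1^k$. Fix any integer $R^*$ with $s_{R^*}\ge T$. The *blocks*

$$
I_k=[s_{k-1},s_k)\cap\{0,1,\dots,T-1\},\qquad k\in[R^*],
$$

are deterministic and partition $\{0,\dots,T-1\}$. Some of them may be empty.

The first two steps below prove the main theorem. The third evaluates $R^*$ for specific rates.

**Step 1: Counting the rounds that leave a block**

Call a round *trapped* if it starts and ends in the same block, and let $M$ be the number of trapped rounds. The last round ends at $T$, which lies in no block. Every trapped round therefore contains exactly $B$ requests.

**Lemma 1** *On every outcome, $r(T)\le R^*+M$.*

*Proof.* Every round starts in some block. A round that is not trapped ends beyond that block, so it is the last round to start there. Hence at most $R^*$ rounds are not trapped. □

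**Step 2: Counting the trapped rounds**

**Lemma 2** *Let $n=\min\{R^*,T/2\}$. For every integer $m\ge1$,*

$$
\mathbb P\big(\mathcal E\cap\{M\ge m\}\big)\le\big(n\,e^{-5B/8}\big)^m.
$$

*Proof.* Let $J_k$ be $I_k$ with its least element removed, if it has one. Then $|J_k|\le w_k$, so $q_k|J_k|\le B/4$. At most $n$ of the sets $J_k$ are nonempty, since each nonempty one comes from a block with at least two elements.

For $t\in J_k$, put $X_t=Q_t\,\mathbf 1[\pi_t\le q_k]$. Since $\pi_t$ is $\mathcal F_{t-1}$-measurable,

$$
\mathbb E\big[4^{X_t}\mid\mathcal F_{t-1}\big]=1+3\pi_t\,\mathbf 1[\pi_t\le q_k]\le e^{3q_k}.
$$

Fix a nonempty union $J$ of at most $m$ of the sets $J_k$. Conditioning successively, from the latest time in $J$ to the earliest, gives $\mathbb E\big[4^{\sum_{t\in J}X_t}\big]\le e^{3mB/4}$. By Markov's inequality and $\log4-3/4>5/8$,

$$
\mathbb P\Big(\sum_{t\in J}X_t\ge mB\Big)\le 4^{-mB}e^{3mB/4}\le e^{-5mB/8}. \tag{3}
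$$

Now suppose that $\mathcal E$ holds and $M\ge m$. If round $r$ is trapped in $I_k$, then each of its times $t$ lies in $J_k$ and satisfies $\pi_t\le q_k$. Indeed $q_1=1$, and for $k\ge2$ we have $\pi_t\le p^+(\tau_{r-1})\le p^+(s_{k-1})=q_k$. Thus $X_t=Q_t$ throughout every trapped round.

Any $m$ trapped rounds contain $mB$ requests and lie in at most $m$ blocks. So the event in (3) occurs for some $J$. There are at most $n^m$ choices of $J$, and a union bound gives the lemma. □

The main theorem follows by choosing $m$.

**Theorem 1** *Fix $\delta\in(0,1)$ and $T\ge1$. Let $A_B$ have time-decreasing labeling rate $p^+$, and let $R^*$ satisfy $s_{R^*}\ge T$. Suppose that $B\ge2\log T$ or, more generally, that $B\ge 2\log\min\{T,2R^*\}$. Then with probability at least $1-2\delta$,*

$$
\sum_{t=1}^TQ_t\le B\,r(T)\le BR^*+\min\{8,\,3B/2\}\log(1/\delta).
$$

*In particular, (1) holds with this probability.*

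*Proof.* Let $\gamma=\log2+B/8$. The condition on $B$ says that $n\le e^{B/2}/2$, so the bound in Lemma 2 is at most $e^{-\gamma m}$. For $m=\lfloor\log(1/\delta)/\gamma\rfloor+1$, this is at most $\delta$. Since $\mathbb P(\mathcal E^c)\le\delta$, we have $M\le\log(1/\delta)/\gamma$ with probability at least $1-2\delta$. The claim follows from Lemma 1 and $B/\gamma\le\min\{8,3B/2\}$. □

**Step 3: Counting the blocks**

For the standard labeling rates, the number of blocks has an explicit bound, which is proved in Appendix A.

**Theorem 2** *Suppose that $p^+(t)\le a+bt^{-\alpha}$ for all $t>0$, where $a,b\ge0$. Let $b'=\max\{b,1\}$ and $B\ge16b'$, and let $R$ be the least integer with $s_R\ge T$. If $\alpha=1$ and $T\ge2$, then*

$$
R\le\frac{8aT}{B}+\log_2T.
$$

*If $\alpha=1/2$ and $T\ge1$, then*

$$
R\le\frac{8aT+32b'\sqrt T}{B}+\log_2\log_2(B/4)+2.
$$

These are the bounds of Theorem 2 of Amin et al. [2020], without the term $4b^2/B$ that appears there for $\alpha=1/2$. The iterated logarithm has base 2, as in their Corollary 6. We exclude $T=1$ from the first bound because $R=1$ in that case, while the right-hand side can be zero.

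## 4 Applications

Taking $R^*=R$ in Theorem 1 and applying Theorem 2 gives the following guarantee.

**Corollary 1** *Fix $\delta\in(0,1)$ and $T\ge2$. Let $A_B$ have time-decreasing labeling rate $p^+(t)\le a+bt^{-\alpha}$ with $a,b\ge0$, and let $B\ge\max\{16b',2\log T\}$, where $b'=\max\{b,1\}$. With probability at least $1-2\delta$, the number of requested labels is at most*

$$
\begin{cases}
8aT+B\log_2T+8\log(1/\delta), & \alpha=1,\\[4pt]
8aT+32b'\sqrt T+B\log_2\log_2(B/4)+2B+8\log(1/\delta), & \alpha=1/2.
\end{cases}
$$

Amin et al. [2020] treat the batch versions of IWAL, ORIWAL and DHM by deriving a labeling rate of this form for each and inserting it into their two theorems. Corollary 1 can replace that last step. The labeling rates and generalization guarantees of the individual algorithms are separate results, which we neither use nor reprove.

## 5 Conclusion

The label complexity theorem for batch online active learning follows from a count over a fixed partition of time. Each block accounts for at most one round that leaves it, and one Chernoff estimate controls all the rounds that stay inside. The count also shows that the confidence term need not grow with the batch size.

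## A Bounds for Specific Sequences

*Proof of Theorem 2.* Both bounds hold if $R=1$, so assume $R\ge2$. We count the $R-2$ steps $s_k\to s_{k+1}$ with $1\le k\le R-2$. All the points $s_1,\dots,s_{R-1}$ lie in $[B/4,T)$.

A step with $p^+(s_k)\le2a$ has length at least $B/(8a)$, so there are at most $8aT/B$ such steps. There are none if $a=0$.

Call the other steps *growth steps*, and let $\ell$ be their number. Then

$$
R\le\frac{8aT}{B}+\ell+2. \tag{4}
$$

At a growth step $a<p^+(s_k)/2$, and hence $p^+(s_k)\le2b's_k^{-\alpha}$. With $c=B/(8b')\ge2$, the recursion (2) gives

$$
s_{k+1}\ge s_k+c\,s_k^{\alpha}. \tag{5}
$$

**The case $\alpha=1$.** Each growth step at least doubles $s_k$, and $s_1=B/4\ge4$. Therefore $2^{\ell+2}\le s_{R-1}<T$, and (4) gives the first bound.

**The case $\alpha=1/2$.** Put $x_k=\sqrt{s_k}/c$. This sequence is increasing, with

$$
x_1=4b'/\sqrt B\ge(B/4)^{-1/2}\qquad\text{and}\qquad x_{R-1}<\sqrt T/c.
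$$

At a growth step, (5) reads $x_{k+1}^2\ge x_k^2+x_k$.

In particular $x_{k+1}\ge\sqrt{x_k}$, so by induction the $j$th growth step begins with $x_k\ge(B/4)^{-2^{-j}}$. This lower bound is at least $1/2$ once $j\ge\log_2\log_2(B/4)$. Hence at most $\log_2\log_2(B/4)$ growth steps begin with $x_k<1/2$.

If $x_k\ge1/2$, then $x_k^2+x_k\ge(x_k+1/4)^2$, so a growth step increases $x_k$ by at least $1/4$. There are at most $4\sqrt T/c=32b'\sqrt T/B$ such steps. Altogether,

$$
\ell\le\log_2\log_2(B/4)+\frac{32b'\sqrt T}{B},
$$

and (4) gives the second bound. □
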